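# Private Non-convex Learning with the Non-private Excess Risk, at the Price of a Few Random Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The known general risk bounds for differentially private (DP) non-convex learning contain an additive term of order at least $1/(n\epsilon)$. We show that this term can be traded for the loss of a few random records, whatever the shape of the landscape. We assume that the records lie in a cube of fixed dimension $p$, that their distribution dominates a multiple of the uniform one, and that the loss is smooth in the record. No condition is placed on the minima or on the number of parameters.

Our polynomial-time $\epsilon$-DP algorithm discards about $k\ge\tilde\Omega(\epsilon^{-2})$ random records and releases the whole empirical risk function of the others. For losses with $s>p$ bounded derivatives, its expected uniform error is $\tilde O\big(\frac1{n\epsilon}(k\epsilon^2)^{1-s/p}\big)$, which is optimal up to logarithms. For analytic losses, discarding $\mathrm{polylog}(n)/\epsilon^2$ records gives error $n^{-A}$ for any fixed $A$, in quasi-polynomial time.

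Consequently, for infinitely smooth losses and fixed $\epsilon$, private Gibbs and Bayes learners match the rate and the leading constant of their non-private excess risk. This includes singular minima, where the Bayes constant is the real log canonical threshold.

## 1. Introduction

Wang, Chen and Xu (2019) proposed to judge private non-convex Empirical Risk Minimization (ERM) by its excess risk, rather than by a gradient norm. They also showed that a private algorithm can escape saddle points. For the first problem the worst case is now understood: with $d$ parameters, the optimal excess population risk is $\tilde\Theta(\sqrt{d/n}+d/(n\epsilon))$ (Ganesh et al., 2023).

The worst case says little about a given problem. Non-private learners often have excess risk of order $1/n$, and then $d/(n\epsilon)$ is the dominant term. It can be removed when the estimator is asymptotically normal (Smith, 2011). But the models that motivate non-convex ERM are singular. A neural network with a redundant unit has minimizers that form intersecting surfaces, and its Hessian is degenerate there. Its behavior depends on features of the empirical risk whose height is about $1/n$ (Watanabe, 2009). A uniform error of $1/(n\epsilon)$ can hide these features, and no private algorithm can release the empirical risk more accurately. We therefore ask:

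**Can a private learner have the same excess risk as a non-private one, problem by problem, with no condition on the minima?**

We give a positive answer by changing the target. The barrier of $1/(n\epsilon)$ applies to the empirical risk of all $n$ records. We show that the empirical risk of a secret random subset of about $n-k$ records can be released far more accurately. That subset is an ordinary i.i.d. sample, so non-private theory applies to it unchanged.

Our algorithms are $\epsilon$-DP on every dataset. Unless stated otherwise, their accuracy requires i.i.d. records in a cube of fixed dimension $p$, with a distribution that dominates a multiple of the uniform one. The contributions are as follows.

- For losses with $s>p$ derivatives in the record, we find the optimal trade-off between discarded records and uniform error, up to logarithms (Theorems 2 and 3).
- Error $n^{-A}$ costs $\mathrm{polylog}(n)/\epsilon^2$ records for analytic losses. For losses that are polynomials of fixed degree in the record, the cost is also polynomial in $p$, under a coordinate-wise condition on the density (Theorem 4).
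- For infinitely smooth losses, a private Gibbs learner returns the same parameter as the non-private one run on $n-o(n)$ records, except with probability $O(n^{-A})$ (Theorem 5). If the log-density is smooth instead, a similar statement holds in distribution for every loss and every learner (Theorem 6).
- If the first two derivatives in the parameter are also smooth in the record, one release preserves all approximate local minima of the retained sample (Theorem 7).

All proofs appear in the Supplementary Material after the references.

## 2. Related Work

Wang, Chen and Xu (2019) obtained population risk $\tilde O(d/(\epsilon^2\log n))$ by Langevin dynamics, and empirical risk $\tilde O(d/(n\epsilon))$ by the exponential mechanism. Ganesh et al. (2023) settled the minimax population risk. Their work and that of Arora et al. (2023) and Lowy et al. (2024) improved the rates for stationary points. Asi et al. (2021) obtained faster rates for convex losses under growth conditions.

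Privacy is known to be free to first order for asymptotically normal estimators (Smith, 2011) and for exponential families (Foulds et al., 2016). Sampling a tempered posterior loses a factor that depends on $\epsilon$ (Wang, Fienberg and Smola, 2015). The recent asymptotic theory of Chen et al. (2026) concerns convex losses. To our knowledge, no earlier result recovers the non-private constant at singular minima, or matches the non-private risk up to an arbitrary power of $1/n$ for a general class of smooth losses.

Smooth queries can be answered through noisy basis coefficients (Z. Wang et al., 2016) or noisy hierarchical counts (He et al., 2023). Algorithm 2 uses this idea at fine scales. On its own it cannot pass $1/(n\epsilon)$. Awan and Cai (2020) and Cheu and Nayak (2024) generate private samples from regular parametric or finite families. Theorem 6 is a nonparametric counterpart, and its reduction to local statistics follows the binning arguments of Le Cam theory (Carter, 2002).

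The closest idea to ours is that random sampling protects exact *counts* of frequent values (Chaudhuri and Mishra, 2006; Li et al., 2012). We need real-valued sums at very high precision, where all records are distinct. Noiseless privacy (Bhaskar et al., 2011) also releases exact sums, but there privacy itself rests on a distributional assumption.

Our proof borrows several tools:

- the relation between entropy and shift invariance of random walks (Kaimanovich and Vershik, 1983);
- the coupling of Mineka (1973), used much like the clone decomposition of Feldman et al. (2021);
- binomial noise (Dwork et al., 2006a) and propose-test-release (Dwork and Lei, 2009);
- the folklore method of obtaining pure DP by mixing with a uniform output.

## 3. Preliminaries

Two datasets of size $n$ are neighbors if they differ in one record. Throughout, $1/n\le\epsilon\le1$.

**Definition 1** (Dwork et al., 2006b)**.** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and all events $E$.

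**Problem Setting.** A record is $z=(x,y)\in[-1,1]^p\times\mathcal Y$, where $\mathcal Y$ is a finite label set. A real response counts as a coordinate of $x$. We write $U$ for the uniform distribution on records. The dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal P$.

For a sample $S$, let $P_Sf$ be the average of $f$ over $S$, with $P_\emptyset f=0$. Given a measurable loss $\ell(w,z)$ with $w\in\mathcal C$, the empirical risk is $\hat L(w,S)=P_S\ell(w,\cdot)$ and the population risk is $L_{\mathcal P}(w)=\mathbb E\,\ell(w,z)$. The excess population risk of an output $w$ is $\mathbb EL_{\mathcal P}(w)-\inf_{\mathcal C}L_{\mathcal P}$.

**Definition 2** (Thinning)**.** A $k$-thinning $S$ of $D$ deletes each record independently with probability $k/n$, independently of $D$. Given its size $N$, it is an i.i.d. sample from $\mathcal P$.

**Definition 3** (Summary)**.** A summary is a finite signed measure $\tilde\mu$ on records. Its error on a class $\mathcal F$ is
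$$\mathrm{err}_{\mathcal F}=\sup_{f\in\mathcal F}|\tilde\mu(f)-P_Sf|.$$
The associated private risk is $\tilde L(w)=\tilde\mu(\ell(w,\cdot))$.

If every $\ell(w,\cdot)$ belongs to $\mathcal F$, then $\sup_w|\tilde L(w)-\hat L(w,S)|\le\mathrm{err}_{\mathcal F}$.

**Definition 4** (Smoothness in the record)**.** For an integer $s\ge1$, $\|f\|_s$ is the largest supremum norm of a partial derivative in $x$ of order $0,\dots,s$. The class $\mathcal F_s$ consists of the $C^s$ functions with $\|f\|_s\le1$.

**Cells and local moments.** Split the cube into $b^p$ equal subcubes. A cell $Q$ is a subcube together with a label, so there are $M=b^p|\mathcal Y|$ cells. Each cell has an affine local coordinate $u\in[-1,1]^p$.

Fix $m\ge1$. Let $\phi_\kappa$, $|\kappa|\le m$, be the product Legendre polynomials, orthonormal for the uniform distribution, with $\phi_0=1$. Put $\phi=(\phi_\kappa)_{\kappa\ne0}\in\mathbb R^J$, where $J=\binom{p+m}{m}-1$. We write $\phi_{Q,\kappa}$ for $\phi_\kappa$ placed on $Q$ and extended by zero, and $f_{Q,\kappa}$ for the corresponding coefficient of $f$. Let $\Pi f=\sum_{Q,\kappa}f_{Q,\kappa}\phi_{Q,\kappa}$.

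We have $|\phi_\kappa|\le\prod_a(\kappa_a+1)\le J+1$. By Markov's inequality for polynomials, every $G\ge G_0:=m^4(J+1)^{3/2}$ satisfies
$$\|\phi\|_2,\ \|\partial_a\phi\|_2,\ \|\partial_a^2\phi\|_2\le G\quad\text{on the cube, for each coordinate }a.\tag{1}$$
Also $G\ge\max\{2,p,\sqrt J\}$, $|f_{Q,\kappa}|\le\|f\|_\infty$ and $\|\Pi f\|_\infty\le(1+G)\|f\|_\infty$. When $m=s$, Taylor's theorem therefore gives
$$\|f-\Pi f\|_\infty\le(2+G)(p/b)^s\|f\|_s.\tag{2}$$

**Definition 5.** A probability measure $\mu$ on $[-1,1]^p$ is $G$-regular if:

1. it has a positive density that changes by a factor of at most $G$ when one coordinate is changed;
2. for every unit $\theta\in\mathbb R^J$, some coordinate $a$ has $\int\langle\theta,\partial_a\phi\rangle^2d\mu\ge2/G$.

The uniform distribution is $G$-regular, because its Poincaré constant is $4/\pi^2$ and $G\ge p$.

## 4. Excess Risk of Private Learning at Arbitrary Minima

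The following assumption is used only for accuracy.

**Assumption 1.** $\mathcal P\ge cU$ for a known constant $c\in(0,1]$.

The distribution need not be smooth or belong to a model, and it may have atoms.

Our main tool releases the local moments of a thinned sample at a precision $\gamma\le1/n$. Define
$$\psi(u)=\big(1,[\phi(u)/\gamma]\big),\qquad \Psi=\{(1,x):x\in\mathbb Z^J,\ \|x\|_2\le G/\gamma\},$$
where $[\cdot]$ rounds each coordinate toward zero. Thus $\psi(u)\in\Psi$. The remaining parameters are
$$\epsilon_0=\epsilon/4,\qquad T=\lceil8G^4\log(2G/\gamma)\rceil,\qquad \Lambda=16J(T+1),\qquad K=n(\lceil G/\gamma\rceil+\Lambda),$$
$$\Omega=\{0,\dots,n\}\times\{-K,\dots,K\}^J,\qquad B=\Big\lceil\frac{200}{\epsilon_0^2}\log\frac{3|\Omega|}{\epsilon_0\gamma}\Big\rceil,$$
$$k_0=\frac{40000\,T^2G^4BM\log|\Omega|}{c}=O\Big(\frac{MG^{16}\log^4(G/\gamma)}{c\,\epsilon^2}\Big).\tag{3}$$

---

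**Algorithm 1** DP-Thin

**Input:** $D$ and $b,m,G,\gamma,\epsilon,k$, with $G\ge G_0$ and $k_0\le k\le n/2$.

1. Split $[n]$ into fixed blocks $I_1,\dots,I_B$, each of size at least $\lfloor n/B\rfloor$.
2. Draw independent $\xi_i\sim\mathrm{Bernoulli}(k/n)$. The secret thinning is $S=(z_i:\xi_i=0)$.
3. For each cell $Q$, using fresh randomness:
   - Set $\psi_i=\psi(u_i)$ if $z_i\in Q$ has local coordinate $u_i$, and $\psi_i=0$ otherwise.
   - Draw independent $V_1,\dots,V_B$ uniformly from $\{0\}\times\{0,\dots,\Lambda-1\}^J$.
   - Set $W_j=V_j+\sum_{i\in I_j}\xi_i\psi_i$ and $Y_Q=\sum_i\psi_i-\sum_jW_j$.
   - Let $\tau_j(v)$ be the total variation distance between the laws of $W_j$ and $W_j+v$, given $D$. Call block $j$ *good* if $\tau_j(v)\le1/4$ for all $v\in\Psi$. Let $g$ be the number of good blocks.
   - With probability $\pi(g)=(1-\gamma)/(1+e^{-\epsilon_0(g-B/2)})$, set $\tilde Y_Q=Y_Q$. Otherwise draw $\tilde Y_Q$ uniformly from $\Omega$.
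4. Return $(\tilde Y_Q)_Q$, the size $\tilde N=\sum_Q\tilde Y_{Q,0}$, and the summary
$$\tilde\mu_0(f)=\frac1{\max\{1,\tilde N\}}\sum_Q\Big(f_{Q,0}\tilde Y_{Q,0}+\gamma\sum_{\kappa\ne0}f_{Q,\kappa}\tilde Y_{Q,\kappa}\Big).$$

---

The vectors $V_j$ only absorb rounding errors. The protection comes from not knowing which records were deleted.

**Theorem 1.** Algorithm 1 is $\epsilon$-DP and uses $\mathrm{poly}(n,|\Omega|)$ arithmetic operations. Suppose that on each cell, in local coordinates, $\mathcal P$ dominates $c/M$ times a $G$-regular measure. Then with probability at least $1-3M\gamma$ we have $\tilde Y_Q=Y_Q$ for all $Q$, and hence $\tilde N=N$. Moreover,
$$\mathbb E\sup_{\|f\|_\infty\le1}|\tilde\mu_0(f)-P_S\Pi f|\le\gamma n^3.$$

The precision $\gamma$ enters (3) only through its logarithm. This is what lets us pass the barrier of $1/(n\epsilon)$. For smooth losses we apply Algorithm 1 at a coarse scale. At finer scales the coefficients are small, and ordinary noise suffices. Level $l$ means $b=2^l$, and $\Pi_l$ is its projection.

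---

**Algorithm 2** DP-Landscape

**Input:** $D,s,\epsilon,k$. Set $m=s$, $G=G_0$, $\gamma=n^{-s-3}$ and $l_1=\lceil(\log_2n)/p\rceil$.

1. Let $l_0$ be the largest level with $k_0\le k$ for privacy parameter $\epsilon/2$. Run Algorithm 1 with this level and parameter, obtaining $\tilde\mu_0$ and $\tilde N$.
2. For $l_0<l\le l_1$, each cell $Q$ of level $l$ and each $|\kappa|\le m$, set
$$X_{Q,\kappa}=P_D\phi_{Q,\kappa}+\mathrm{Lap}\Big(\frac{8(J+1)^2(l-l_0)^2}{n\epsilon}\Big).$$
3. Return $\tilde N$ and
$$\tilde\mu(f)=\tilde\mu_0(f)+\sum_{l=l_0+1}^{l_1}\ \sum_{Q\text{ of level }l}\ \sum_{\kappa}(\Pi_lf-\Pi_{l-1}f)_{Q,\kappa}\,X_{Q,\kappa}.$$

---

**Theorem 2.** Let $s>p$. There is $C=C(p,s,|\mathcal Y|,c)$ such that for $C\epsilon^{-2}\log^4n\le k\le n/2$, Algorithm 2 is $\epsilon$-DP and uses at most $n^C$ arithmetic operations. Under Assumption 1, $\Pr[\tilde N\ne N]\le n^{-s}$ and
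$$\mathbb E\,\mathrm{err}_{\mathcal F_s}\le\frac{C\log^2n}{n\epsilon}\Big(\frac{\log^4n}{k\epsilon^2}\Big)^{s/p-1}.$$

The dependence on each of $n$, $\epsilon$ and $k$ is optimal up to logarithms.

**Theorem 3.** Let $s>p$ and $\mathcal P=U$. There is $c_1=c_1(p,s)>0$ such that the following holds for $0\le k\le c_1n$ and $n\epsilon^2\ge1/c_1$. Take any $\epsilon$-DP algorithm that outputs a value $\tilde\mu(f)$ for each $f\in\mathcal F_s$, and any coupling of its output with a $k$-thinning of its input. Then
$$\mathbb E\,\mathrm{err}_{\mathcal F_s}\ge\frac{c_1}{n\epsilon}(1+k\epsilon^2)^{1-s/p}.$$

Next we consider two classes of losses for which far fewer records suffice.

**Analytic Losses.** For $R>1$, let $E_R$ be the open complex ellipse with foci $\pm1$ whose semi-axes sum to $R$. Let $\mathcal H_R$ consist of the $f$ such that each $f(\cdot,y)$ extends holomorphically to $E_R^p$ with modulus at most 1. On a compact parameter set, after scaling and for a suitable $R$, this covers the sigmoid and probit losses of Wang, Chen and Xu (2019). It also covers tanh networks with squared or logistic loss.

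**Polynomial Losses.** Let $\mathcal Q_m$ consist of the $f$ with $\|f\|_\infty\le1$ that have degree at most $m$ in $x$. Examples are linear networks of any depth with squared loss ($m=2$) and fourth-order tensor decomposition ($m=4$). Here we let $p$ grow and use a condition suited to high dimension.

**Assumption 2.** Each label has probability at least $c/|\mathcal Y|$. Given the label, $x$ has a positive density that changes by a factor of at most $\Gamma$ when one coordinate is changed. Both $c$ and $\Gamma\ge1$ are known.

**Theorem 4.** Fix $A>0$. With suitable parameters, Algorithm 1 is $\epsilon$-DP and has $\mathbb E\,\mathrm{err}_{\mathcal F}\le2n^{-A}$ in each case below, provided that the stated $k$ is at most $n/2$.

1. $\mathcal F=\mathcal H_R$, Assumption 1 holds, and $k=C\epsilon^{-2}(\log n)^{24p+68}$ with $C=C(p,R,A,|\mathcal Y|,c)$. The running time is quasi-polynomial in $n$.
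2. $\mathcal F=\mathcal Q_m$, Assumption 2 holds, and $k=C(A)\,c^{-1}|\mathcal Y|\,(2p\Gamma)^{O(m^2)}\epsilon^{-2}\log^4n$. The running time is exponential in $J$.

We now turn to the excess risk. Fix a prior on $\mathcal C$ and inverse temperatures $\beta_N\ge0$ that grow at most polynomially in $N$. On a sample $S$ of size $N$, the *Gibbs learner* draws $w$ with density proportional to $e^{-\beta_N\hat L(w,S)}$ relative to the prior. This is the distribution that Langevin dynamics aims to sample. Let $\mathrm{Err}_N$ be its non-private excess population risk.

When $\ell=-\log q_w$ is a negative log-likelihood, possibly conditional on $x$, the choice $\beta_N=N$ gives the posterior. The posterior average of $q_w$ is the *Bayes predictor*. The private versions of both learners use $\tilde L$ and $\tilde N$ from Algorithm 2.

**Theorem 5.** Let Assumption 1 hold, and let $\sup_w\|\ell(w,\cdot)\|_s<\infty$ for every $s$. Fix $a\in(0,1/2)$ and $A>0$. Let $\epsilon\ge n^{a-1/2}$ and $k=n^a/\epsilon^2$, and run Algorithm 2 with a large enough constant $s$. For large $n$ both private learners are $\epsilon$-DP, and the following hold.

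1. The private Gibbs learner can be coupled with the non-private one run on $S$ so that their outputs are equal with probability $1-O(n^{-A})$. Its excess population risk is
$$\mathrm{Err}^{\rm priv}_n=\mathbb E[\mathrm{Err}_N]+O(n^{-A}),\qquad N\sim\mathrm{Bin}(n,1-k/n).$$
2. If $\mathrm{Err}_n=(C_*+o(1))n^{-t}$ with $0\le t<A$, then $\mathrm{Err}^{\rm priv}_n=(C_*+o(1))n^{-t}$.
3. If $A>1$ and the Bayes predictor has expected Kullback–Leibler risk $\lambda/n+o(1/n)$, then so does the private Bayes predictor.

**Remark 1.** Watanabe (2009) proves the hypothesis of part 3 for well-specified analytic models on compact parameter sets, under his fundamental conditions on the model and prior. There $\lambda$ is the real log canonical threshold. It equals $d/2$ for regular models and can be much smaller for singular ones. The exponential mechanism restricts the inverse temperature to $O(n\epsilon)$. Theorem 5 allows any polynomial inverse temperature, and $\epsilon$ affects only the number of discarded records.

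Smoothness can be moved from the loss to the distribution. Then the loss and the learner are arbitrary.

**Theorem 6.** Let $s\ge1$, and let $\mathcal P$ have density $e^h$ relative to $U$, with $\|h\|_s\le C_0$ for a known $C_0$. There is $C=C(p,s,|\mathcal Y|,C_0)$ such that for $C\epsilon^{-2}\log^4n\le k\le n/2$, an $\epsilon$-DP algorithm outputs a dataset $\tilde S$ with
$$d_{\rm TV}\big(\mathrm{law}(\tilde S),\mathrm{law}(S)\big)\le C\sqrt n\,\Big(\frac{\log^4n}{k\epsilon^2}\Big)^{s/p}.$$

Any learner, such as SGD on a ReLU network, becomes private when run on $\tilde S$. Its output law differs from its law on $S$ by at most this amount. For fixed $\epsilon$ and $s>p/2$, the bound tends to zero for some $k=o(n)$. We make no claim about running time in Theorem 6.

## 5. Preserving All Approximate Local Minima

**Definition 6.** Fix $\rho>0$. A point $w$ is an $\alpha$-second-order stationary point ($\alpha$-SOSP) of $F$ if $\|\nabla F(w)\|_2\le\alpha$ and $\nabla^2F(w)\succeq-\sqrt{\rho\alpha}\,I$.

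**Theorem 7.** Let $\mathcal C$ be open and let $\ell$ be twice continuously differentiable in $w$. Suppose that $\ell(w,\cdot)$, $v^\top\nabla\ell(w,\cdot)$ and $v^\top\nabla^2\ell(w,\cdot)v$ lie in $\mathcal F$ for all $w$ and all unit $v$. Then with probability at least
$$1-\frac{\mathbb E\,\mathrm{err}_{\mathcal F}}{\min\{\alpha/2,\sqrt{\rho\alpha}/4\}},$$
every minimizer of $\tilde L$ minimizes $\hat L(\cdot,S)$ to within $\alpha$, and every $(\alpha/2)$-SOSP of either function is an $\alpha$-SOSP of the other.

For analytic losses, Theorem 4 allows $\alpha$ to be any inverse power of $n$. Any non-private method for escaping saddle points can then be run on $\tilde L$, with any number of iterations and restarts, at no further privacy cost.

**Remark 2.** The guarantee concerns $S$ and not $D$, so it does not contradict the $\Omega(\sqrt d/(n\epsilon))$ gradient lower bound of Arora et al. (2023). Our running times cover the release of $\tilde L$, and minimizing it remains a non-convex problem. Apart from Theorem 4(2), our bounds deteriorate at least exponentially with $p$. We do not know whether general smooth losses on high-dimensional records admit a comparable result.

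# Supplementary Material

## A. Proof of Theorem 1

The condition $k_0\le n/2$ gives $B\Lambda\le n$ and $7MJG\le n$. In particular $Y_Q\in\Omega$. The law of each $W_j$ can be computed by at most $n$ convolutions on $\Omega$, which gives the running time.

Each $\tau=\tau_j$ satisfies
$$\tau(-v)=\tau(v),\qquad\tau(v+v')\le\tau(v)+\tau(v'),\qquad\tau((0,e))\le\|e\|_1/\Lambda\quad(e\in\mathbb Z^J).\tag{4}$$
The last bound holds for $V_j$, and adding an independent vector cannot increase total variation.

### A.1. Privacy

Fix a cell and neighbors $D,D'$ that differ at index $i$. Primes refer to $D'$. Let $\nu,\nu'$ be the laws of $Y_Q$, and put
$$\delta_0=3e^{-\epsilon_0^2B/200}\le\epsilon_0\gamma/|\Omega|.$$

**Lemma 1.** If $g\ge B/4+1$, then $\nu(y)\le e^{\epsilon_0}\nu'(y)+\delta_0$ for all $y$.

*Proof.* At least $B/4$ good blocks do not contain $i$. Condition on the randomness of all other blocks. Using the same randomness for both datasets, we have $Y_Q'=Y_Q+v$, where $v=(1-\xi_i)(\psi_i'-\psi_i)$ is now fixed. The case $v=0$ is trivial, so let $v\ne0$. By (4), each remaining block has $\tau_j(v)\le1/2$.

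Let $p_j$ be the mass function of $W_j$, and let $\omega_j(x)=\min\{p_j(x),p_j(x+v)\}$. The total mass of $\omega_j$ is $1-\tau_j(v)\ge1/2$, and
$$p_j(x)\ge\tfrac12\omega_j(x)+\tfrac12\omega_j(x-v).$$
So we can generate $W_j$ as follows. With probability $1-\tau_j(v)$, draw from the normalized $\omega_j$ and add $v$ times an independent fair bit. Otherwise draw from the normalized remainder.

Let $r$ be the number of blocks that use a fair bit. Hoeffding's inequality gives $r\ge B/16$, except with probability $e^{-B/32}$. Condition on such an outcome and on everything except the fair bits. Then
$$Y_Q=y_0-Xv,\qquad Y'_Q=y_0-(X-1)v,$$
where $y_0$ is fixed and $X\sim\mathrm{Bin}(r,1/2)$.

At $y_0-xv$ the ratio of the two probabilities is $(x+1)/(r-x)$. If $x+1\le(r+1)(1/2+\epsilon_0/5)$, this is at most
$$\frac{1+0.4\epsilon_0}{1-0.4\epsilon_0}\le e^{\epsilon_0}.$$
The law of $X+1$ is at most twice the law $\mathrm{Bin}(r+1,1/2)$. Hence the other values of $x$ have total probability at most $2e^{-2\epsilon_0^2(r+1)/25}\le2e^{-\epsilon_0^2B/200}$. Averaging over the conditioning proves the lemma. ∎

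The number $g$ is determined by the data, and $|g-g'|\le1$. Thus $\pi\le e^{\epsilon_0}\pi'$ and $1-\pi\le e^{\epsilon_0}(1-\pi')$.

If $g<B/4+1$, then $\pi\le e^{-\epsilon_0(B/4-1)}\le\delta_0$. Together with Lemma 1, this gives in all cases
$$\pi\nu(y)\le e^{2\epsilon_0}\pi'\nu'(y)+\delta_0.$$
Since $1-\pi'\ge\gamma$, we have $\delta_0\le\epsilon_0(1-\pi')/|\Omega|$. Using $e^{\epsilon_0}+\epsilon_0\le e^{2\epsilon_0}$, we obtain
$$\pi\nu(y)+\frac{1-\pi}{|\Omega|}\le e^{2\epsilon_0}\Big(\pi'\nu'(y)+\frac{1-\pi'}{|\Omega|}\Big).$$

So each cell is $2\epsilon_0$-DP. Given the data, the outputs of different cells are independent, because each uses only the bits $\xi_i$ of its own records. Changing one record affects at most two cells. The algorithm is therefore $\epsilon$-DP.

### A.2. Most blocks are good

Fix a cell $Q$ and a block, and write $\tau=\tau_j$. Let $\mu$ be the $G$-regular measure of the cell, and define
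$$\bar\tau^2=\int\tau(\psi(u))^2\,d\mu(u).$$
We first show that a block hides a typical record. We then deduce that it hides every possible record.

**Lemma 2.** $\mathbb E\,\bar\tau^2\le2BM\log|\Omega|/(ck)$.

*Proof.* Add one independent record to the block. The enlarged block has size $n'$, with $n/B\le n'\le n$. Let $W=V+\sum_{i\le n'}\xi_i\psi_i\in\Omega$, and let $q=k/n\le1/2$.

Condition on the records. The bits $\xi_i$ are independent, so their mutual informations with $W$ satisfy
$$\sum_iI(\xi_i;W)\le I(\xi_1,\dots,\xi_{n'};W)\le\log|\Omega|.$$
Let $\nu_0,\nu_1$ be the laws of $W$ given $\xi_i=0,1$, and let $t_i=d_{\rm TV}(\nu_0,\nu_1)$. By Pinsker's inequality,
$$I(\xi_i;W)\ge q\,\mathrm{KL}\big(\nu_1\,\|\,q\nu_1+(1-q)\nu_0\big)\ge2q(1-q)^2t_i^2\ge\frac{q\,t_i^2}{2}.$$
Now average over the records. By exchangeability,
$$\mathbb E\,t_{n'}^2\le\frac{2\log|\Omega|}{qn'}\le\frac{2B\log|\Omega|}{k}.$$
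Here $t_{n'}=\tau(\psi_{n'})$, and the added record is independent of $\tau$. The assumption on $\mathcal P$ gives $\mathbb E\,t_{n'}^2\ge(c/M)\,\mathbb E\,\bar\tau^2$. ∎

**Lemma 3.** Every $v\in\Psi$ satisfies $\tau(v)\le6TG^2\bar\tau+1/8$.

*Proof.* Call $u$ *typical* if $\tau(\psi(u))\le2G^2\bar\tau$. By Markov's inequality, the other points have $\mu$-measure at most $1/(4G^4)$.

We claim that for every $r\in\mathbb R^J$ with $0<\|r\|_2\le2G$ there are typical points $u,u'$ with
$$\|r-(\phi(u')-\phi(u))\|_2^2\le\Big(1-\frac1{4G^4}\Big)\|r\|_2^2.\tag{5}$$

Let $f=\langle r/\|r\|_2,\phi\rangle$, and choose a coordinate $a$ with $\int(\partial_af)^2d\mu\ge2/G$. Since $|\partial_af|\le G$, the set $E=\{|\partial_af|\ge1/G\}$ has $\mu(E)\ge G^{-3}$.

Put $t=\|r\|_2/(2G^3)\le G^{-2}$. Let $u'=u-te_a$ if $u_a\ge0$, and $u'=u+te_a$ otherwise. Then $u'$ lies in the cube. This map consists of two translations along one coordinate, so the image of $\mu$ under it is at most $2G\mu$. Hence the set of $u$ for which $u$ or $u'$ is atypical has measure at most
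$$\frac{1+2G}{4G^4}<G^{-3}.$$

Choose $u\in E$ outside this set. By (1) and Taylor's theorem,
$$\|\phi(u')-\phi(u)\|_2\le tG,\qquad|f(u')-f(u)|\ge\frac tG-\frac{t^2G}2\ge\frac t{2G}.$$
Exchange $u$ and $u'$ if necessary, so that $f(u')>f(u)$. The left side of (5) is then at most $\|r\|_2^2-\|r\|_2\,t/G+t^2G^2$, which equals the right side. This proves the claim.

Now let $v=(1,x)\in\Psi$. Take a typical point $u_0$ and start from $r=\gamma x-\phi(u_0)$, whose norm is at most $2G$. After at most $T$ applications of (5), the residual has norm at most $2Ge^{-T/(8G^4)}\le\gamma$.

Divide by $\gamma$ and round each term. For some $T'\le T$ and typical points $u_j,u_j'$, this gives
$$v=\psi(u_0)+\sum_{j=1}^{T'}\big(\psi(u_j')-\psi(u_j)\big)+(0,e),\qquad e\in\mathbb Z^J,\quad\|e\|_\infty\le2T+2.$$
By (4),
$$\tau(v)\le(2T+1)\cdot2G^2\bar\tau+\frac{J(2T+2)}{\Lambda}\le6TG^2\bar\tau+\frac18.\qquad∎$$

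### A.3. Accuracy

By Lemma 3, a block is good if $\bar\tau\le1/(48TG^2)$. By Lemma 2, Markov's inequality and $k\ge k_0$, this fails with probability at most $2\cdot48^2/40000<1/8$.

Different blocks contain independent records. So $g\ge3B/4$, except with probability $e^{-B/32}\le\gamma$. When $g\ge3B/4$, we have $1-\pi(g)\le\gamma+e^{-\epsilon_0B/4}\le2\gamma$. A union bound shows that every cell returns $Y_Q$ with probability at least $1-3M\gamma$.

On that event all counts are exact, and for $\kappa\ne0$,
$$\Big|\gamma Y_{Q,\kappa}-\sum_{z\in S}\phi_{Q,\kappa}(z)\Big|\le\gamma(n+B\Lambda)\le2\gamma n.$$
For $\|f\|_\infty\le1$, the error $|\tilde\mu_0(f)-P_S\Pi f|$ is then at most $2\gamma nMJ\le\gamma n^2$.

On every outcome, the bound $\gamma K\le2nG$ shows that the error is at most $3MJGn+1+G\le n^2$. The expected supremum is therefore at most $\gamma n^2+3M\gamma n^2\le\gamma n^3$. ∎

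## B. Proof of Theorem 2

**Lemma 4.** For $k\le n/2$ and bounded $f$,
$$\mathbb E(P_Df-P_Sf)^2\le\frac{5k}{n^2}\,\mathbb Ef(z)^2.$$

*Proof.* Let $q=k/n$. Given $N\ge1$, the conditional expectation is $(1/N-1/n)\operatorname{Var}f$, and
$$\frac1N-\frac1n\le\frac2n\cdot\frac{n-N}{N+1}.$$
The identity $\binom nj\frac{n-j}{j+1}=\binom n{j+1}$ gives $\mathbb E\frac{n-N}{N+1}\le q/(1-q)\le2q$. The event $N=0$ has probability $q^n\le q/n$, and on it the conditional expectation is at most $\mathbb Ef^2$. Adding the two contributions proves the lemma. ∎

Constants $C$ below depend only on $p,s,|\mathcal Y|,c$. By (3), $k_0\le C2^{lp}\epsilon^{-2}\log^4n$ at level $l$. So $l_0$ exists, and its maximality gives
$$\frac{k\epsilon^2}{C\log^4n}\le2^{l_0p}<n.\tag{6}$$
There are $O(n)$ cells in total and $|\Omega|\le n^C$. This gives the running time.

*Privacy.* At each level, the vector $(P_D\phi_{Q,\kappa})_{Q,\kappa}$ has $\ell_1$-sensitivity at most $2(J+1)^2/n$. Level $l$ is therefore $\epsilon/(4(l-l_0)^2)$-DP, and these parameters sum to less than $\epsilon/2$. Step 2 does not use the secret bits $\xi_i$. Basic composition with Step 1 gives $\epsilon$-DP.

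*Accuracy.* Assumption 1 implies the hypothesis of Theorem 1, so $\Pr[\tilde N\ne N]\le3M\gamma\le n^{-s}$. Write $f_l=\Pi_lf-\Pi_{l-1}f$. Then
$$\tilde\mu(f)-P_Sf=\big(\tilde\mu_0(f)-P_S\Pi_{l_0}f\big)-P_S(f-\Pi_{l_1}f)+\sum_{l=l_0+1}^{l_1}\sum_{Q,\kappa}(f_l)_{Q,\kappa}\big(X_{Q,\kappa}-P_S\phi_{Q,\kappa}\big).$$

Uniformly over $\mathcal F_s$, the first term is at most $n^{-s}$ in expectation. By (2), the second is at most $Cn^{-s/p}$. Both are at most $C2^{-l_0(s-p)}/n$, since $2^{l_0p}<n$.

For the third term, (2) gives $|(f_l)_{Q,\kappa}|\le C2^{-ls}$. Lemma 4, the Cauchy–Schwarz inequality and (6) give
$$\sum_{Q,\kappa}\mathbb E|X_{Q,\kappa}-P_S\phi_{Q,\kappa}|\le\frac{C2^{lp}(l-l_0)^2}{n\epsilon}+\frac{C\sqrt{k2^{lp}}}n\le\frac{C2^{lp}\big((l-l_0)^2+\log^2n\big)}{n\epsilon}.$$
Since $s>p$, summing over $l$ gives at most $C2^{-l_0(s-p)}\log^2n/(n\epsilon)$. Substituting (6) completes the proof. ∎

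## C. Proof of Theorem 3

Let $b$ be the least integer with $M:=b^p\ge5\cdot150^2(1+k\epsilon^2)$. In this proof labels are ignored. We have $M\le2^p\cdot5\cdot150^2(1+k\epsilon^2)$, so $M\le n\epsilon^2/8$ when $c_1$ is small.

Fix a smooth function $\chi$ supported in the open cube and odd in $u_1$, with $|\chi|\le1$ everywhere and $|\chi|=1$ on at least half of the volume. Let $f_Q$ be its copy on the subcube $Q$. For some $c_2=c_2(p,s)>0$, all the functions
$$f_\sigma=c_2b^{-s}\sum_Q\sigma_Qf_Q,\qquad\sigma\in\{\pm1\}^M,$$
lie in $\mathcal F_s$.

Let $\hat x\in\mathbb R^M$ minimize $\max_\sigma|\tilde\mu(f_\sigma)-c_2b^{-s}\langle\sigma,\hat x\rangle|$. This vector is $\epsilon$-DP. Comparing it with $(P_Sf_Q)_Q$ gives
$$c_2b^{-s}\sum_Q|\hat x_Q-P_Sf_Q|\le2\,\mathrm{err}_{\mathcal F_s}.\tag{7}$$

We claim that $\mathbb E|\hat x_Q-P_Df_Q|\ge1/(75n\epsilon)$ for each $Q$. Let $r=\lceil\epsilon^{-2}\rceil$. The number of records with $|f_Q|=1$ is binomial with mean at least $n/(2M)\ge2r$. So it is at least $r$ with probability at least $1/2$.

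On this event, condition on the dataset up to the reflections $u_1\mapsto-u_1$ of the first $r$ such records. Their values under $f_Q$ are then independent fair signs. Let $t$ be the number of positive signs and let $Z=2t-r$. Then $nP_Df_Q$ equals $Z$ plus a constant.

Let $\nu_t$ be the law of $n\hat x_Q$ given $t$. Flipping a uniformly chosen sign of the appropriate kind couples consecutive values of $t$ through neighboring datasets. Hence $\nu_t\ge e^{-\epsilon|t-t_0|}\nu_{t_0}$, where $t_0=\lfloor r/2\rfloor$. If $|Z|\le2\sqrt r$, then $\epsilon|t-t_0|\le2$.

The conditional expectation of $n|\hat x_Q-P_Df_Q|$ is therefore at least
$$e^{-2}\inf_y\mathbb E\big[|Z-y|\,\mathbf 1_{|Z|\le2\sqrt r}\big]\ge e^{-2}\Big(\mathbb E|Z|-\frac{\mathbb EZ^4}{8r^{3/2}}\Big)\ge\frac{\sqrt r}{5e^2}.$$
Here the infimum is attained at $y=0$ by symmetry. We also used $\mathbb EZ^4\le3r^2$ and its consequence $\mathbb E|Z|\ge\sqrt{r/3}$, which follows from Hölder's inequality. Since $10e^2<75$, the claim follows.

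By Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_Q\mathbb E|P_Df_Q-P_Sf_Q|\le\frac{\sqrt{5kM}}n\le\frac M{150n\epsilon}.$$
This bound involves only the law of $(D,S)$, so it holds under every coupling. The triangle inequality and (7) give $\mathbb E\,\mathrm{err}_{\mathcal F_s}\ge c_2M^{1-s/p}/(300n\epsilon)$. The upper bound on $M$ finishes the proof. ∎

## D. Proof of Theorem 4

Take $b=1$ and $\gamma=n^{-A-3}$. Whenever Theorem 1 applies,
$$\mathbb E\,\mathrm{err}_{\mathcal F}\le n^{-A}+\sup_{f\in\mathcal F}\|f-\Pi f\|_\infty.$$

*Part 1.* Take $G=G_0$. Substitute $x_a=(\zeta_a+\zeta_a^{-1})/2$ in each variable. Cauchy's estimate then bounds the product Chebyshev coefficients of $f(\cdot,y)$ by $2^pR^{-|\kappa|}$. So some polynomial of degree $m$ is within $C(p,R)R^{-m/2}$ of it, and
$$\|f-\Pi f\|_\infty\le(2+G)\,C(p,R)\,R^{-m/2}.$$
This is at most $n^{-A}$ for some $m=O(\log n)$. Then $G=O((\log n)^{4+3p/2})$, and (3) gives the stated $k$. Also $\log|\Omega|$ is polylogarithmic in $n$.

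*Part 2.* Here $\Pi f=f$. By (3), it suffices to show that each conditional distribution $\mu$ in Assumption 2 is $G$-regular with $G=(2p\Gamma)^{O(m^2)}$.

Let $g=\sum_{|\kappa|\le m}g_\kappa\phi_\kappa$ be a polynomial, and let $g^{\le j}$ be the sum of its terms with $|\kappa|\le j$. Take $|\kappa|=j$ and fix the coordinates outside the support of $\kappa$. The conditional density of the remaining coordinates, relative to the uniform one, is at least $\Gamma^{-m}$. As a function of these coordinates, $g^{\le j}$ has $\phi_\kappa$-coefficient exactly $g_\kappa$. Indeed, any other index that agrees with $\kappa$ on its support has degree above $j$.

Bessel's inequality, averaged over the fixed coordinates, gives
$$|g_\kappa|\le\Gamma^{m/2}\|g^{\le j}\|_{L^2(\mu)}.$$
Put $\Theta=(J+1)^2\Gamma^{m/2}$. Subtracting the terms of degree $j\ge1$ yields
$$\|g^{\le j-1}\|_{L^2(\mu)}\le\Theta\,\|g^{\le j}\|_{L^2(\mu)}.$$
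Downward induction gives $|g_\kappa|\le\Theta^{m+1}\|g\|_{L^2(\mu)}$ for all $\kappa$. Hence
$$\sum_\kappa g_\kappa^2\le(J+1)\Theta^{2m+2}\int g^2d\mu.$$

For a unit $\theta$, the Poincaré inequality for the uniform distribution gives a coordinate $a$ such that $g=\langle\theta,\partial_a\phi\rangle$ has $\sum_\kappa g_\kappa^2\ge2/p$. So $\mu$ is $G$-regular with
$$G=\max\{G_0,\ \Gamma,\ p(J+1)\Theta^{2m+2}\}.$$
Since $J+1\le(p+1)^m$, this is $(2p\Gamma)^{O(m^2)}$. ∎

## E. Proofs of Theorems 5 and 7

*Theorem 5.* We have $n^a\le k\le n^{1-a}$ and $k\epsilon^2=n^a$, so Theorem 2 applies for large $n$. Privacy follows by post-processing.

Let $\Delta=\sup_w|\tilde L(w)-\hat L(w,S)|$. Choose $t_0\ge1$ such that $\beta_N=O(n^{t_0})$ for $N\le n$. For a large enough constant $s$, Theorem 2 gives
$$\mathbb E\Delta=O(n^{-A-t_0}),\qquad\Pr[\tilde N\ne N]\le n^{-A}.$$

When $\tilde N=N$, the two Gibbs densities are within a factor $e^{2\beta_N\Delta}$ of each other. Their total variation distance is then at most $2\beta_N\Delta$. A maximal coupling makes the outputs equal with probability $1-O(n^{-A})$. The loss is bounded and $S$ is i.i.d. given $N$, so part 1 follows.

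By Chernoff's bound, $N\ge n-2k=(1-o(1))n$ except with probability $e^{-k/3}$. This proves part 2.

For part 3, the logarithms of the two Bayes predictors differ by at most $2N\Delta$ when $\tilde N=N$, and by at most $2\sup|\ell|$ always. Their expected Kullback–Leibler risks thus differ by $O(n^{-A})$. The argument for part 2 now applies. ∎

*Theorem 7.* The summary is a finite signed measure and the derivatives of $\ell$ are bounded, so we may differentiate under the integral. At every $w$, the values, gradients and Hessians of $\tilde L$ and $\hat L(\cdot,S)$ differ by at most $\mathrm{err}_{\mathcal F}$, in absolute value, Euclidean norm and operator norm respectively.

By Markov's inequality, $\mathrm{err}_{\mathcal F}\le\min\{\alpha/2,\sqrt{\rho\alpha}/4\}$ with the stated probability. Both conclusions follow, since $1/\sqrt2+1/4<1$. ∎

## F. Proof of Theorem 6

Assumption 1 holds with $c=e^{-C_0}$. Run Step 1 of Algorithm 2, which does not need $s>p$, and let $b=2^{l_0}$. The vector $Y=(Y_Q)_Q$ satisfies
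$$Y_Q=\sum_{z\in S\cap Q}\psi(z)-\sum_jV_{Q,j},$$
where $\psi(z)$ is evaluated in local coordinates. So $Y$ depends only on $S$ and the independent vectors $V=(V_{Q,j})$.

Let $\mathcal K(y)$ be the conditional law of $S$ given $Y=y$ when the records have law $U$. If $y$ has probability zero, let $\mathcal K(y)$ return the empty dataset. The algorithm outputs $\tilde S\sim\mathcal K(\tilde Y)$. It is private by post-processing.

To analyze it, put $\theta_Q=(h_{Q,0},(\gamma h_{Q,\kappa})_{\kappa\ne0})$ and define $\bar h(z)=\langle\theta_Q,\psi(z)\rangle$ for $z\in Q$. Let $\bar{\mathcal P}$ have density $e^{\bar h}/Z$, where $Z$ is the normalizing constant. By (2),
$$\eta:=\|h-\bar h\|_\infty\le Cb^{-s}+C_0J\gamma\le C'b^{-s}.$$
Hoeffding's lemma gives
$$\mathrm{KL}(\mathcal P\|\bar{\mathcal P})=\log\mathbb E_{\mathcal P}\,e^{(\bar h-h)-\mathbb E_{\mathcal P}(\bar h-h)}\le\eta^2/2.$$
By Pinsker's inequality, the laws of $S$ under $\mathcal P$ and $\bar{\mathcal P}$ are within total variation distance $\sqrt n\,\eta/2$. The same holds for the laws of a draw from $\mathcal K(Y)$.

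The likelihood ratio of $(S,V)$ between record laws $\bar{\mathcal P}$ and $U$ is
$$Z^{-N}\exp\Big(\sum_Q\langle\theta_Q,Y_Q\rangle\Big)\exp\Big(\sum_{Q,j}\langle\theta_Q,V_{Q,j}\rangle\Big).$$
The first two factors are functions of $Y$. The exponent of the last has absolute value at most $C_0\gamma MJB\Lambda\le C_0\gamma n^2$. Under $\bar{\mathcal P}$, the conditional law of $S$ given $Y$ is therefore within total variation distance $2C_0\gamma n^2$ of $\mathcal K(Y)$.

Finally, Theorem 1 gives $\Pr[\tilde Y\ne Y]\le3M\gamma$ under $\mathcal P$. By the triangle inequality,
$$d_{\rm TV}\big(\mathrm{law}(\tilde S),\mathrm{law}(S)\big)\le\sqrt n\,\eta+2C_0\gamma n^2+3M\gamma\le C\sqrt n\,b^{-s}.$$
Substituting (6) proves the theorem. ∎
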